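# Horizon Extension without Boundary Data: Sharp Error Bounds for Physics-Informed Infinite-Horizon Optimal Control

Claude

*Autonomous unpublished manuscript*

**Summary.** A recent physics-informed method for infinite-horizon optimal control fits the finite-horizon Hamilton–Jacobi–Bellman (HJB) equation on a compact set and extends the horizon in stages. Nothing is prescribed on the boundary of that set, so the fitted equation can have many solutions. We determine what the method computes nonetheless, for control-affine systems and smooth networks whose training errors are measured in the uniform norm.

At a fixed horizon, let the total training error be $\Delta$. At every state from which reaching the boundary costs more than $2\Delta$ extra, the value error is at most $\Delta$ and the learned closed loop stays in the training set. The factor 2 is exact when the value function is $C^2$.

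For repeated extensions, assume that the infinite-horizon value function is $C^2$, the linearized optimal closed loop has decay rate $\lambda>0$, and the linearization is controllable. We work on compact sets of states whose optimal trajectories remain interior. One small tolerance per stage then suffices for all long horizons and all network sizes. Up to an additive constant in the value, an error $\delta$ made $t$ time units before the last stage contributes at most $\min\{2\delta,C\sqrt\delta e^{-\alpha t}\}$, for any $\alpha<\lambda$. Linear-quadratic problems attain this order with $\alpha=\lambda$. For equal tolerances and stages of length $h$, the error floor is at most $(1+o(1))\delta\log(1/\delta)/(\lambda h)$, and pinning the value at the origin halves it. Both constants are attained when the terminal cost is the true value function. In uncontrollable linear-quadratic problems, errors can grow linearly with the number of stages.

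## 1. Introduction

The value function of an infinite-horizon optimal control problem solves the steady-state HJB equation. That equation has other solutions, and a network trained on its residual can converge to one of them [3]. Fotiadis and Vamvoudakis [1] therefore apply physics-informed neural networks (PINNs) [2] to the finite-horizon HJB equation, on the grounds that its solution is unique. If the horizon is too short, they use the learned function as a new terminal cost and train again.

Uniqueness, however, is a property of the equation on the whole state space. The networks are trained on a compact set $\Omega$, and the loss contains no term on $\partial\Omega$. The usual verification argument bounds the error only if the learned closed loop stays in $\Omega$. Since the input is unbounded, no finite speed of propagation guarantees this. Each extension also adds a new error. Theorem 3 of [1] bounds the effect of the old error on one exactly solved extension, and the discussion after it argues that long extensions prevent accumulation. It does not cover many short, inexact extensions.

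Other error analyses avoid these difficulties through their hypotheses. Liu [4] certifies steady-state solutions whose residual is bounded by a fraction of the state cost, on a sublevel set of the network that avoids $\partial\Omega$. He also observes, for the Lyapunov equation, that an absolute residual bound need not give a finite error bound. Nakano [5] treats second-order equations with bounded controls at a fixed horizon, using expanding domains and a global bound on the derivatives of the network. Finite-horizon suboptimality bounds for the learned feedback are given in [6].

In approximate value iteration, old errors are damped by a discount factor [7], or are assumed proportional to the stage cost [8]. Exponential decay of sensitivity is known for perturbations of the optimality system, such as an error in the gradient of the terminal cost [9, 10]. A training tolerance gives no control of that gradient.

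*Contributions:* We use absolute, uniform errors on a fixed set $\Omega$, with no boundary data and no discount.

- We give a condition, depending on the network only through its tolerances, under which the learned closed loop stays in $\Omega$ (Theorem 1). For $C^2$ value functions, its constant cannot be improved (Theorem 2).
- Under the smoothness and stability conditions of Assumption 1 and a controllable linearization, we prove an error propagation law that is uniform in the number of extensions and needs no bound on the derivatives of the networks (Theorem 3).
- Taking the true value function as terminal cost, we prove corresponding lower bounds for arbitrary tolerances in linear-quadratic problems (Theorem 4). For equal tolerances we find the exact leading constant in the nonlinear setting (Theorem 5).
- Without controllability, a Lipschitz bound on the networks prevents accumulation, and such a bound cannot be dropped (Theorem 6).

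The proofs combine completion of squares with a continuity argument in the time at which one switches to the learned feedback. The square root in Theorem 3 comes from the classical argument for approximate minimizers, as in [11].

*Structure:* Section 2 formulates the problem. Section 3 treats a fixed horizon, and Section 4 repeated extensions. Section 5 studies sharpness, and Section 6 concludes.

*Notation:* $\Omega^\circ$ is the interior of $\Omega$, $|u|_R^2=u^{\mathrm T}Ru$, and $\|d\|^2=\int|d|_R^2\,dt$. We write $\operatorname{osc}_Kw=\max_Kw-\min_Kw$, and $\operatorname{Lip}w$ for the Lipschitz constant of $w$.

## 2. Problem Formulation

Consider the system and cost
$$
\dot x=f(x)+g(x)u,\qquad J_T=\int_0^T\ell(x,u)\,dt+\phi(x(T)),\qquad \ell(x,u)=Q(x)+|u|_R^2. \tag{1}
$$
Here $x\in\mathbb R^n$, the functions $f,g$ are $C^1$, $f(0)=0$, and $R\succ0$. The function $Q$ is continuous and positive definite, and $\phi\ge0$ is continuous with $\phi(0)=0$. A *trajectory* is a solution of (1) together with its square-integrable input.

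Let $V_T(x,t)$ be the infimal cost from $(x,t)$, without state constraints. Let $V^\star$ and $\mu^\star$ be the infinite-horizon value function and optimal feedback. The training set $\Omega$ is compact, with $0\in\Omega^\circ$. A *linear-quadratic (LQ) problem* has a stabilizable linear system and a quadratic $Q$.

Put $\Gamma=gR^{-1}g^{\mathrm T}$. The flow residual and the feedback of a function $v(x,t)$ are
$$
F_e(v)=\nabla_tv+\nabla_xv^{\mathrm T}f+Q-\tfrac14\nabla_xv^{\mathrm T}\Gamma\nabla_xv,\qquad \mu_v=-\tfrac12R^{-1}g^{\mathrm T}\nabla_xv .
$$
Completing the square gives, along every trajectory,
$$
\tfrac{d}{dt}v(x(t),t)+\ell(x,u)=F_e(v)+|u-\mu_v|_R^2. \tag{2}
$$
Moreover, if $F_e(V)=0$, then
$$
F_e(V+w)=\nabla_tw+\nabla_xw^{\mathrm T}(f+g\mu_V)-\tfrac14\nabla_xw^{\mathrm T}\Gamma\nabla_xw. \tag{3}
$$

Fix a stage length $h>0$, and let $t_k=kh$ and $T=Nh$. The next definition places the successive networks of [1] on one time axis.

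**Definition 1.** A *run* with tolerances $\delta_0,\dots,\delta_{N-1}$ consists of functions $v_k\in C^2(\mathbb R^n\times[t_k,t_{k+1}])$, $0\le k<N$, such that
$$
\int_{t_k}^{t_{k+1}}\max_\Omega|F_e(v_k)|\,dt+\max_\Omega|v_k(\cdot,t_{k+1})-\hat V_{k+1}|\le\delta_k, \tag{4}
$$
where $\hat V_k=v_k(\cdot,t_k)$ and $\hat V_N=\phi$. Its *closed loop* uses the feedback $\hat\mu=\mu_{v_k}$ on $[t_k,t_{k+1})$.

Thus $v_{N-1}$ is trained first and $v_0$ last. The output is $\hat V_0$, and $t_k$ is the age of the error $\delta_k$.

**Remark 1.** Networks with one hidden tanh layer approximate any $C^1$ function, together with its first derivatives, uniformly on compact sets [12]. For lower bounds it therefore suffices to construct $C^1$ functions near $\Omega$ that satisfy (4) strictly. All our lower bounds thus hold for tanh networks.

Zero tolerance does not determine the output.

**Example 1.** Take an LQ problem with $\Omega=[-1,1]^n$ and $\phi=V^\star$, so that $V_T=V^\star$. Let $\psi(x)=\sum_i\max\{|x_i|-1,0\}^4$. For $\beta>0$, let $v^\beta$ be the finite-horizon value function with state cost $Q+\beta\psi$. Writing $u=\mu^\star(x)+d$, we get from (2)
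$$
v^\beta(x,t)=V^\star(x)+\min_d\int_t^T\big(|d|_R^2+\beta\psi(x(s))\big)\,ds .
$$
Rescale $[t,T]$ to $[0,1]$ and factor out $T-t$. The resulting functional is $C^3$ in $(x,t,d)$ and strongly convex in $d$, so $v^\beta$ is $C^2$ by the implicit function theorem. It therefore solves its HJB equation classically. Since $\psi=0$ on $\Omega$, it defines a run with zero tolerances, and $v^\beta(0,t)=0$.

Yet $v^\beta(x,0)>V^\star(x)$ whenever the optimal trajectory from $x$ leaves $\Omega$ before time $T$, and the gap is nondecreasing in $T$.

This raises two questions.

1. At which states does a small training error certify the learned value and keep the learned closed loop in $\Omega$?
2. Does that certificate survive arbitrarily many extensions, and how much does each stage contribute to the final error?

## 3. Finite-Horizon Accuracy without Boundary Conditions

### 3.1 A Continuation Argument

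Fix $0\le i<j\le N$. For a trajectory $\xi$ on $[t_i,t_j]$ that starts at $x_0$, put
$$
I(\xi)=\int_{t_i}^{t_j}\ell\,dt+\hat V_j(\xi(t_j)),\qquad \Delta_{ij}=\sum_{i\le k<j}\delta_k .
$$
If $\xi$ stays in $\Omega$, integrating (2) over each stage and using (4) gives
$$
\Big|I(\xi)-\hat V_i(x_0)-\int_{t_i}^{t_j}|u-\hat\mu|_R^2\,dt\Big|\le\Delta_{ij}. \tag{5}
$$
The following lemma lets us apply (5) to the learned closed loop.

**Lemma 1.** *Let $U$ be open, and let $\gamma$ be a trajectory from $x_0$ that stays in $\Omega^\circ$ and ends in $U$. Call a trajectory $\xi$ from $x_0$ a competitor if it stays in $\Omega$, ends in $\overline U$, and satisfies $I(\xi)\le I(\gamma)+2\Delta_{ij}$. Suppose that every competitor stays in $\Omega^\circ$ and ends in $U$. Then the closed-loop trajectory $\hat x$ from $(x_0,t_i)$ exists on $[t_i,t_j]$ and is a competitor. Moreover, every trajectory $\xi$ from $x_0$ that stays in $\Omega$ satisfies*
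$$
I(\hat x)-\Delta_{ij}\le\hat V_i(x_0)\le I(\xi)+\Delta_{ij}. \tag{6}
$$

*Proof.* Cut off the closed-loop vector field outside a neighborhood of $\Omega$, so that it is bounded and globally Lipschitz in $x$. For $s\in[t_i,t_j]$, let $\xi_s$ follow $\gamma$ until time $s$ and this field afterwards. The map $s\mapsto\xi_s$ is continuous in the uniform norm. Hence the set $\mathcal S$ of those $s$ for which $\xi_s$ stays in $\Omega^\circ$ and ends in $U$ is relatively open. It contains $t_j$.

Let $s\in\overline{\mathcal S}$. Then $\xi_s$ stays in $\Omega$ and ends in $\overline U$, so it is a trajectory of (1). Its input is the input $u_\gamma$ of $\gamma$ before time $s$, and $\hat\mu$ afterwards. Applying (5) to $\xi_s$ and then to $\gamma$ gives
$$
I(\xi_s)\le\hat V_i(x_0)+\int_{t_i}^s|u_\gamma-\hat\mu(\gamma,t)|_R^2\,dt+\Delta_{ij}\le I(\gamma)+2\Delta_{ij}.
$$
Thus $\xi_s$ is a competitor, and $s\in\mathcal S$ by hypothesis. By connectedness, $\mathcal S=[t_i,t_j]$. In particular $\hat x=\xi_{t_i}$ is a competitor, and (6) follows from (5). ∎

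For $x_0\in\Omega^\circ$, define the *exit margin*
$$
M_T(x_0)=\inf\{J_T:\text{the trajectory starts at }x_0\text{ and meets }\partial\Omega\}-V_T(x_0,0),
$$
with $\inf\emptyset=\infty$. It depends only on the control problem and on $\Omega$.

**Theorem 1.** *Let a run have total tolerance $\Delta=\sum_k\delta_k$. If $2\Delta<M_T(x_0)$, then its closed loop from $x_0$ stays in $\Omega^\circ$ and has cost at most $V_T(x_0,0)+2\Delta$. Moreover,*
$$
|\hat V_0(x_0)-V_T(x_0,0)|\le\Delta .
$$

*Proof.* Let $0<\eta<M_T(x_0)-2\Delta$, and let $\gamma$ have cost at most $V_T(x_0,0)+\eta$. Apply Lemma 1 with $i=0$, $j=N$ and $U=\mathbb R^n$, so that $I=J_T$. By the definition of $M_T$, neither $\gamma$ nor any competitor meets $\partial\Omega$. Hence
$$
V_T(x_0,0)-\Delta\le J_T(\hat x)-\Delta\le\hat V_0(x_0)\le V_T(x_0,0)+\eta+\Delta .
$$
Let $\eta\to0$. ∎

### 3.2 Exactness of the Margin

Theorem 1 allows the closed loop to be any trajectory with excess cost at most $2\Delta$. We now show that every trajectory with smaller excess cost does occur, up to an arbitrarily small error. It is produced by one steep, localized neuron that travels along it.

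**Theorem 2.** *Suppose that $V_T$ is a $C^2$ solution of $F_e=0$ on $\mathbb R^n\times[0,T]$. Let $\xi$ be a trajectory from $x_0$ with $J_T(\xi)<V_T(x_0,0)+2\Delta$. Then $\xi$ is a uniform limit of closed-loop trajectories of runs with total tolerance $\Delta$. In particular, if $\xi$ leaves $\Omega$, so does the closed loop of some such run.*

*Proof.* Let $\mu_T=\mu_{V_T}$, $b=f+g\mu_T$ and $d=u-\mu_T(\xi,t)$. Then $\dot\xi=b+gd$, and $\|d\|^2<2\Delta$ by (2). By continuous dependence on $d$, we may assume that $d$ is smooth. For $\nu>0$, put
$$
p_\nu(x,t)=-2(\Gamma(x)+\nu\,\mathrm{Id})^{-1}g(x)d(t),\qquad d_\nu=-\tfrac12R^{-1}g^{\mathrm T}p_\nu .
$$
A singular value decomposition of $gR^{-1/2}$ gives
$$
|d_\nu|_R\le|d|_R,\qquad |g(d_\nu-d)|\le\tfrac12\sqrt\nu\,|d|_R .
$$
By Grönwall's inequality, the solution of $\dot x=b+gd_\nu(x,t)$ from $x_0$ tends uniformly to $\xi$ as $\nu\to0$. We may therefore assume that, for some $p\in C^1([0,T];\mathbb R^n)$,
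$$
\dot\xi=b(\xi,t)-\tfrac12\Gamma(\xi)p,\qquad a(t):=\tfrac14p^{\mathrm T}\Gamma(\xi)p,\qquad\int_0^Ta\,dt<2\Delta .
$$

Take a smooth, compactly supported $\chi:\mathbb R^n\to[0,1]$ that equals 1 near the origin. For small $\kappa>0$, put $z=x-\xi(t)$ and
$$
w(x,t)=\kappa^2\tanh\!\big(p(t)^{\mathrm T}z/\kappa^2\big)\,\chi(z/\kappa)+\tfrac12\int_t^Ta(s)\,ds .
$$
The first term is supported where $|z|=O(\kappa)$. With $\vartheta=\chi(z/\kappa)\operatorname{sech}^2(p^{\mathrm T}z/\kappa^2)\in[0,1]$, we have, uniformly,
$$
\nabla_xw=\vartheta p+O(\kappa),\qquad\nabla_tw=-\nabla_xw^{\mathrm T}\dot\xi-\tfrac12a+O(\kappa).
$$
By (3),
$$
F_e(V_T+w)=\big(2\vartheta-\vartheta^2-\tfrac12\big)a(t)+O(\kappa).
$$
The factor in parentheses lies in $[-\frac12,\frac12]$, and $|w(\cdot,T)|\le\kappa^2$. Hence the left sides of (4) for $V_T+w$ sum to at most $\frac12\int a+O(\kappa)$, which is below $\Delta$ for small $\kappa$.

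Since $\nabla_xw(\xi(t),t)=p(t)$, the closed-loop trajectory of $V_T+w$ is $\xi$. Its closed-loop field is locally Lipschitz in $x$. Approximate $V_T+w$ as in Remark 1, on a compact neighborhood of $\Omega\cup\xi([0,T])$. Grönwall's inequality completes the proof. ∎

**Remark 2.** The threshold $2\Delta=M_T(x_0)$ is thus exact whenever touching $\partial\Omega$ and leaving $\Omega$ have the same infimal cost. This holds for an LQ problem with quadratic $\phi$ and convex $\Omega$, if the optimal trajectory stays in $\Omega^\circ$. Indeed, multiplying $d$ by $1+\eta$ pushes a point of contact out of $\Omega$.

## 4. Propagation of Errors over Repeated Horizon Extensions

Theorem 1 gives nothing once $2\sum_k\delta_k$ exceeds the margin. This section removes that restriction under the following assumption, which is in force from now on.

**Assumption 1.** On an open set $\mathcal O\supset\Omega$, the function $V^\star$ is $C^2$ and positive definite, $F_e(V^\star)=0$, and $\mu^\star=\mu_{V^\star}$. With $f^\star=f+g\mu^\star$, every solution of $\dot x=f^\star(x)$ from $\Omega$ remains in $\mathcal O$ and tends to zero. The matrix $A=Df^\star(0)$ is Hurwitz.

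Let $-\lambda$ be the largest real part of an eigenvalue of $A$, let $B=g(0)$, and let $\Phi_t$ be the flow of $f^\star$. The pair $(A,B)$ is controllable exactly when the linearization $(Df(0),g(0))$ is. In view of Example 1, we work in
$$
\mathcal D=\{x:\Phi_t(x)\in\Omega^\circ\text{ for all }t\ge0\},
$$
which is a neighborhood of the origin.

Write $w_k=\hat V_k-V^\star$ and $u=\mu^\star(x)+d$. By (2), a trajectory in $\Omega$ satisfies
$$
I(\xi)=V^\star(x_0)+\|d\|^2+w_j(\xi(t_j)). \tag{7}
$$

### 4.1 A Local Dynamic Programming Operator

Fix $\alpha\in(0,\lambda)$ and put $\theta=e^{-\alpha h}$. After a linear change of coordinates, $\|e^{Ah}\|<\theta$.

Choose $\rho_0>0$ with $\{|x|\le2\rho_0\}\subset\Omega^\circ$. On the annulus $\rho_0\le|x|\le2\rho_0$ we have $|f+gu|\le C\ell(x,u)$ for all $u$. Crossing it therefore costs at least some $c_0>0$.

Let $X(x,d)$ be the state at time $h$ of $\dot x=f^\star+gd$. We use two standard properties of control-affine systems. Near $(0,0)\in\mathbb R^n\times L^2$, the map $X$ is $C^1$, and it is weakly sequentially continuous in $d$. Also, $X_x(0,0)=e^{Ah}$. If $(A,B)$ is controllable, then $X_d(0,0)$ is onto, hence bijective on some $n$-dimensional subspace $Z\subset L^2$.

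By continuity, we can choose $\rho\in(0,\rho_0]$ and then $r>0$ so that the following hold on $\mathcal B=\{|x|\le\rho\}$, for all $\|d\|,\|d'\|\le r$.

**(a)** The trajectory stays in $\Omega^\circ$ on $[0,h]$. Moreover, $\|X_x\|\le\theta$ and $\|X_d\|\le c_1$, where $c_1r<(1-\theta)\rho$. Hence
$$
|X(x,d)|\le\theta|x|+c_1\|d\|<\rho. \tag{8}
$$

**(b)** $V^\star<c_0/4$ on $\mathcal B$.

**(c)** If $(A,B)$ is controllable, then $P(x,d)=(X_d(x,d)|_Z)^{-1}X_x(x,d)$ is defined, $\|P\|\le c_2$, and $\|X_d(x,d')P(x,d)\|\le\theta$. The last operator equals $e^{Ah}$ when $x$, $d$ and $d'$ vanish.

Norms $\|\cdot\|_\infty$, oscillations and Lipschitz constants are taken over $\mathcal B$ unless another set is indicated. Define $S:C(\mathcal B)\to C(\mathcal B)$ by
$$
Sw(x)=\min_{\|d\|\le r}\big\{\|d\|^2+w(X(x,d))\big\}.
$$
The minimum exists by weak compactness. Comparing two such minima at the same $d$ gives
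$$
\|Sw-Sz\|_\infty\le\|w-z\|_\infty,\qquad\operatorname{Lip}(Sw)\le\theta\operatorname{Lip}w. \tag{9}
$$

The next lemma shows that, near the origin, a stage acts as $S$ does, whatever the network does near $\partial\Omega$.

**Lemma 2.** *Suppose that $\operatorname{osc}w_{k+1}+2\delta_k\le r^2$. Then the closed loop started in $\mathcal B$ at time $t_k$ stays in $\Omega^\circ$ until $t_{k+1}$ and ends in $\mathcal B$. Moreover, $\|w_k-Sw_{k+1}\|_\infty\le\delta_k$.*

*Proof.* Apply Lemma 1 on $[t_k,t_{k+1}]$, with $U=\mathcal B^\circ$ and with $\gamma$ given by $d=0$. By (7), every competitor satisfies
$$
\|d\|^2\le w_{k+1}(\gamma(t_{k+1}))-w_{k+1}(\xi(t_{k+1}))+2\delta_k\le r^2. \tag{10}
$$
By (a), it stays in $\Omega^\circ$ and ends in $\mathcal B^\circ$. Hence the closed loop is a competitor, and its $d$ is admissible in the definition of $S$. The two inequalities in (6) give the estimate. ∎

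Controllability allows $S$ to convert a uniformly small error into a small slope, which then decays by (9).

**Lemma 3.** *Let $(A,B)$ be controllable, and put $c_3=c_2^2+2$. Suppose that $w\in C(\mathcal B)$ satisfies $\operatorname{osc}w\le r^2/4$ and is uniformly within $\delta$ of an $L$-Lipschitz function, where $c_2\sqrt\delta\le r/2$. Then*
$$
\operatorname{Lip}(Sw)\le\theta L+c_3\sqrt\delta .
$$

*Proof.* By (9), we may assume $\delta>0$. Fix $x\in\mathcal B^\circ$, a unit vector $e$, and a minimizer $d$ for $Sw(x)$. Comparison with the zero input gives $\|d\|\le r/2$.

Put $b=P(x,d)e$ and $\tau=\sqrt\delta$. Then $\|d+\tau b\|\le r$, and (c) gives $|X(x,d+\tau b)-X(x,d)|\le\theta\tau$. Since $d$ is a minimizer,
$$
0\le2\tau\langle d,b\rangle+c_2^2\tau^2+\theta L\tau+2\delta .
$$
Therefore $-2\langle d,b\rangle\le\theta L+c_3\sqrt\delta$.

By the implicit function theorem, there is a $C^1$ curve $d(s)\in d+Z$ with $d(0)=d$, $d'(0)=-b$ and $X(x+se,d(s))=X(x,d)$. Along it the terminal value $w(X)$ does not change. Hence, as $s\downarrow0$,
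$$
Sw(x+se)-Sw(x)\le\|d(s)\|^2-\|d\|^2=-2s\langle d,b\rangle+o(s).
$$
Every upper directional Dini derivative of the continuous function $Sw$ on $\mathcal B^\circ$ is thus at most $\theta L+c_3\sqrt\delta$. As $\mathcal B$ is convex, the claim follows. ∎

### 4.2 The First and the Last Stages

We next show that the stages trained first make the error small on $\mathcal B$.

**Lemma 4.** *For each $\eta\in(0,c_0/4]$ there is $N_0\ge1$ with the following property. If $N-i\ge N_0$ and $\Delta_{iN}\le\eta$, then $\|w_i\|_\infty\le2\eta$, and the closed loop started in $\mathcal B$ at time $t_i$ stays in $\Omega^\circ$ until $T$.*

*Proof.* Choose $N_0$ so that $\phi\le\eta$ on $\{|x|\le\theta^{N_0}\rho\}$, and $V^\star\le\eta$ on $\{x\in\Omega:Q(x)\le c_0/(N_0h)\}$. The latter is possible because $\Omega$ is compact and $Q$ is positive definite.

Apply Lemma 1 on $[t_i,T]$, with $U=\mathbb R^n$ and with $\gamma$ given by $d=0$. By (7) and (8), $I(\gamma)\le V^\star(x_0)+\eta$. By (b), every competitor has
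$$
\int\ell\,dt\le V^\star(x_0)+3\eta<c_0,
$$
so it cannot reach $\partial\Omega$. Hence the closed loop $\hat x$ is a competitor.

The same bound gives a time $s$ with $Q(\hat x(s))\le c_0/(N_0h)$. Integrating (2) for $V^\star$ up to $s$ yields
$$
I(\hat x)\ge V^\star(x_0)-V^\star(\hat x(s))\ge V^\star(x_0)-\eta .
$$
Now use (6) with $\xi=\gamma$. ∎

The stages trained last carry an estimate on $\mathcal B$ to any compact subset of $\mathcal D$.

**Lemma 5.** *For each compact $K\subset\mathcal D$ there are $j\ge1$ and $r_K>0$ with the following property. If $N\ge j$ and $\operatorname{osc}w_j+2\Delta_{0j}\le r_K^2$, then the closed loop from $K$ stays in $\Omega^\circ$ until $t_j$ and ends in $\mathcal B$. Moreover,*
$$
\min_{\mathcal B}w_j-\Delta_{0j}\le w_0\le\max_{\mathcal B}w_j+\Delta_{0j}\quad\text{on }K .
$$

*Proof.* By compactness and (8), $\Phi_{t_j}(K)\subset\mathcal B^\circ$ for some $j\ge1$. The optimal trajectories from $K$ on $[0,t_j]$ fill a compact subset of $\Omega^\circ$. By Grönwall's inequality, there is $r_K>0$ such that all trajectories from $K$ with $\|d\|\le r_K$ also stay in $\Omega^\circ$ and end in $\mathcal B^\circ$. Lemma 1 now applies on $[0,t_j]$ exactly as in the proof of Lemma 2. The estimate follows from (6) and (7). ∎

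### 4.3 The Error Propagation Law

We can now prove the main result. Its constants depend only on the control problem and on $\Omega$, $K$, $h$ and $\alpha$.

**Theorem 3.** *Let Assumption 1 hold, and let $(A,B)$ be controllable. For each compact $K\subset\mathcal D$ and $\alpha\in(0,\lambda)$, there are $\bar\delta>0$, $\bar N$ and $C$ with the following property. For every run with $N\ge\bar N$ and $\max_k\delta_k\le\bar\delta$, the closed loop from $K$ stays in $\Omega^\circ$ on $[0,T]$, and*
$$
\operatorname{osc}_K(\hat V_0-V^\star)\le Ce^{-\alpha T}+\sum_{k=0}^{N-1}\min\big\{2\delta_k,\;C\sqrt{\delta_k}\,e^{-\alpha t_k}\big\}. \tag{11}
$$
*If $\phi=V^\star$, the first term can be omitted. For an LQ problem in which the eigenvalues of $A$ with real part $-\lambda$ are semisimple, one can take $\alpha=\lambda$.*

*Proof.* Take $j$ and $r_K$ from Lemma 5. Choose $0<\eta\le\min\{c_0/4,1/2\}$ so that $c_2\sqrt{2\eta}\le r/2$ and
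$$
\omega:=4\eta+\frac{2\rho c_3\sqrt{2\eta}}{1-\theta}\le\min\{r^2/4,\;r_K^2/2\}.
$$
Take $N_0$ from Lemma 4, and put
$$
\bar\delta=\min\{\eta/N_0,\;r_K^2/(4j)\},\qquad\bar N=N_0+j+1,\qquad i=N-N_0 .
$$
Then $\|w_i\|_\infty\le\epsilon_i:=2\eta$.

*Step 1: perturbed iterations of $S$.* Consider any sequence in $C(\mathcal B)$ of the form
$$
z_i=w_i,\qquad z_k=Sz_{k+1}+e_k,\qquad\|e_k\|_\infty\le\epsilon_k\le2\eta\quad(k<i). \tag{12}
$$
We claim that $z_k$ is within $\epsilon_k$ of a function with Lipschitz constant at most
$$
L_k=c_3\sum_{k<l\le i}\theta^{\,l-k-1}\sqrt{\epsilon_l}. \tag{13}
$$
For $k=i$, take the zero function. If the claim holds at $k+1$, then
$$
\operatorname{osc}z_{k+1}\le2\epsilon_{k+1}+2\rho L_{k+1}\le\omega .
$$
Lemma 3 gives $\operatorname{Lip}(Sz_{k+1})\le\theta L_{k+1}+c_3\sqrt{\epsilon_{k+1}}=L_k$. This proves the claim at $k$.

*Step 2: the run is such an iteration.* Suppose that $w_i,\dots,w_{k+1}$ satisfy (12), with $\epsilon_l=\delta_l$ for $l<i$. By Step 1, $\operatorname{osc}w_{k+1}+2\delta_k\le2\omega\le r^2$. Lemma 2 then gives $w_k=Sw_{k+1}+e_k$ with $\|e_k\|_\infty\le\delta_k$. By induction, this holds for all $k<i$.

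In particular $\operatorname{osc}w_j\le\omega$, so Lemma 5 applies. Lemmas 5, 2 and 4 keep the closed loop in $\Omega^\circ$ on $[0,t_j]$, $[t_j,t_i]$ and $[t_i,T]$, respectively.

*Step 3: choosing the better bound for each stage.* Let $\mathcal I\subset\{j,\dots,i-1\}$. Let $z_k$ solve (12) with the errors $e_k$ of Step 2, except that $e_k=0$ and $\epsilon_k=0$ for $k\in\mathcal I$. By (9),
$$
\|w_j-z_j\|_\infty\le\sum_{k\in\mathcal I}\delta_k .
$$
By Step 1, $\operatorname{osc}z_j\le C'\sum_{k=j}^i\theta^k\sqrt{\epsilon_k}$, where $C'=2\theta^{-j-1}\max\{1,\rho c_3\}$. Lemma 5 therefore gives
$$
\operatorname{osc}_Kw_0\le2\sum_{k<j}\delta_k+2\sum_{k\in\mathcal I}\delta_k+C'\sum_{\substack{j\le k<i\\k\notin\mathcal I}}\theta^k\sqrt{\delta_k}+C'\theta^{N-N_0}.
$$
Let $\mathcal I$ consist of the indices for which $2\delta_k\le C'\theta^k\sqrt{\delta_k}$. This inequality holds automatically for $k<j$, so (11) follows.

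If $\phi=V^\star$, then $w_N=0$, and we can start the argument from $i=N$ with $\epsilon_i=0$. In the stated LQ case, there are coordinates with $\|e^{Ah}\|=e^{-\lambda h}$. The derivatives of $X$ are constant, so (a) and (c) hold with $\theta=e^{-\lambda h}$. ∎

If $0\in K$, then (11) bounds $|\hat V_0-\hat V_0(0)-V^\star|$ on $K$. Old stages need only meet the fixed tolerance $\bar\delta$, however accurate the final result is to be.

The controller deployed in [1] is the time-invariant feedback of $\hat V_0$, and the horizon is tested through the steady-state residual $F_e(\hat V_0)$. Theorem 3 gives that test a closed-loop guarantee.

**Corollary 1.** *In the setting of Theorem 3, suppose that $\delta:=h\max_\Omega|F_e(\hat V_0)|\le\bar\delta$. Then the feedback $\mu_{\hat V_0}$ keeps every trajectory from $K$ in $\Omega^\circ$ for all time, and $\limsup_{t\to\infty}|x(t)|\le C\sqrt\delta$.*

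*Proof.* Extend the run by $N'$ further stages, each equal to the time-independent function $\hat V_0$. Each has tolerance $\delta$, so Theorem 3 keeps the trajectory in $\Omega^\circ$ on $[0,N'h]$ for every $N'$.

Fix $k\ge j$ and let $N'\to\infty$. By (13), $w_{k+1}$ is within $\delta$ of a function with Lipschitz constant $C\sqrt\delta+o(1)$. Hence (10) and (a) give $\|d\|^2\le C\sqrt\delta\,\|d\|+4\delta$ on stage $k$, so $\|d\|\le C\sqrt\delta$. Apply (8) at the times $t_k$, and Grönwall's inequality between them. ∎

## 5. Sharpness of the Error Bounds

In this section, $K\subset\mathcal D$ is a compact neighborhood of the origin. The lower bounds use $\phi=V^\star$, so that the whole error is caused by training.

### 5.1 Arbitrary Tolerances

**Theorem 4.** *For every LQ problem with $\phi=V^\star$, there is $c>0$ such that, for all $N$ and all positive tolerances, some run satisfies*
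$$
\operatorname{osc}_K(\hat V_0-V^\star)\ge c\sum_{k=0}^{N-1}\min\big\{\delta_k,\;\sqrt{\delta_k}\,e^{-\lambda t_k}\big\}. \tag{14}
$$
*Suppose also that $(A,B)$ is controllable and the eigenvalues with real part $-\lambda$ are semisimple. Then, for $N\ge\bar N$ and $\max_k\delta_k\le\bar\delta$, the sum in (14) equals the worst-case error up to constant factors.*

*Proof.* Choose coordinates with $\|e^{Ah}\|\le\theta<1$, and put $W_\tau=\int_0^\tau e^{As}\Gamma e^{A^{\mathrm T}s}ds$. Fix $\varkappa>0$ with $\frac12\varkappa\|W_h\|\le1-\theta$.

Let $\psi$ be smooth, with $\|D^2\psi\|\le\varkappa$ everywhere. For $0\le\tau\le h$, the map $y\mapsto y+\frac12W_\tau\nabla\psi(y)$ is a diffeomorphism of $\mathbb R^n$. By (3) and the method of characteristics, the equation $F_e(V^\star+w)=0$ with $w(\cdot,t_{k+1})=\psi$ has a smooth solution on stage $k$. Its gradient is given by
$$
\nabla_xw(x,t_{k+1}-\tau)=e^{A^{\mathrm T}\tau}\nabla\psi(y),\qquad y+\tfrac12W_\tau\nabla\psi(y)=e^{A\tau}x. \tag{15}
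$$
Differentiating gives
$$
\|D^2w(\cdot,t_k)\|\le\frac{\theta^2\varkappa}{1-\frac12\varkappa\|W_h\|}\le\theta\varkappa .
$$
Starting from $w_N=0$, we can therefore solve every stage exactly with terminal data $\psi=w_{k+1}+e_k$, provided that $\|D^2e_k\|\le(1-\theta)\varkappa$.

Take a unit eigenvector $\zeta$ with $A^{\mathrm T}\zeta=(-\lambda+\mathrm i\nu)\zeta$ and $\operatorname{Re}\zeta\ne0$. The vectors $a_k=\operatorname{Re}(e^{-\mathrm i\nu t_k}\zeta)$ satisfy $|a_k|\le1$ and $e^{A^{\mathrm T}h}a_{k+1}=e^{-\lambda h}a_k$. Put $\varrho_k=\max\{\sqrt{\delta_k},e^{-\lambda t_k}\}$. For a constant $\beta>0$, define
$$
p_N=0,\qquad q_k=p_{k+1}+\beta\delta_k\varrho_k^{-1}a_{k+1},\qquad p_k=e^{A^{\mathrm T}h}q_k,
$$
and then
$$
\bar x_0=0,\qquad\bar x_{k+1}=e^{Ah}\bar x_k-\tfrac12W_hq_k .
$$
Let $\sigma$ be smooth and compactly supported, with $\sigma(s)=s$ for $|s|\le1$. Set
$$
e_k(x)=\beta\delta_k\,\sigma\big(a_{k+1}^{\mathrm T}(x-\bar x_{k+1})/\varrho_k\big).
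$$
Since $\delta_k\le\varrho_k^2$, one small $\beta$, independent of $N$ and of the tolerances, ensures both $\sup|e_k|<\delta_k$ and $\|D^2e_k\|\le(1-\theta)\varkappa$. This defines a run.

For $|x|\le1$, let $x_k=\bar x_k+e^{At_k}x$. Then
$$
|a_{k+1}^{\mathrm T}(x_{k+1}-\bar x_{k+1})|=e^{-\lambda t_{k+1}}|a_0^{\mathrm T}x|\le\varrho_k ,
$$
so $\nabla e_k(x_{k+1})=\beta\delta_k\varrho_k^{-1}a_{k+1}$. If $\nabla w_{k+1}(x_{k+1})=p_{k+1}$, then $y=x_{k+1}$ solves (15) at the point $x_k$ with $\tau=h$. Hence $\nabla w_k(x_k)=p_k$. By backward induction, on the unit ball,
$$
\nabla w_0=p_0=\beta e^{-\lambda h}\Big(\sum_k\delta_k\varrho_k^{-1}e^{-\lambda t_k}\Big)a_0 .
$$
The sum in parentheses is the sum in (14), and $a_0\neq0$. Since $K$ contains a ball about the origin, (14) follows. The last assertion follows from Theorem 3. ∎

### 5.2 Equal Tolerances

The loss in [1] also penalizes the value of the network at the origin. Call a run with all tolerances equal to $\delta$ *pinned* if $|\hat V_k(0)|\le\delta$ for every $k$. Over runs with all tolerances equal to $\delta$, define
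$$
\mathcal E(\delta)=\limsup_{N\to\infty}\ \sup_{\text{runs}}\ \operatorname{osc}_K(\hat V_0-V^\star),\qquad
\mathcal E_{\rm pin}(\delta)=\limsup_{N\to\infty}\ \sup_{\text{pinned runs}}\ \max_K|\hat V_0-V^\star| .
$$

**Theorem 5.** *Let Assumption 1 hold, let $(A,B)$ be controllable, and let $\phi=V^\star$. As $\delta\to0$,*
$$
\mathcal E(\delta)=(1+o(1))\frac{\delta}{\lambda h}\log\frac1\delta,\qquad
\mathcal E_{\rm pin}(\delta)=(1+o(1))\frac{\delta}{2\lambda h}\log\frac1\delta .
$$
*For any other terminal cost allowed in Section 2, the right sides remain upper bounds.*

*Proof. Upper bounds.* Let $q=\lceil\log(1/\delta)/(2\alpha h)\rceil$, so that $\theta^q\le\sqrt\delta$. Splitting (11) at $k=q$ gives $\mathcal E(\delta)\le(2q+C)\delta$.

For a pinned run with $N$ large, (13) shows that $w_{j+q}$ is within $\delta$ of a $C\sqrt\delta$-Lipschitz function. Hence
$$
|w_{j+q}(x)|\le3\delta+C\sqrt\delta\,|x|\quad\text{on }\mathcal B .
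$$
By (8) and the Cauchy–Schwarz inequality, $q$ admissible inputs of total energy $E$ lead from $\mathcal B$ to a state of norm at most $\theta^q\rho+C\sqrt E$. Therefore
$$
\inf_{E\ge0}\big(E-C\delta-C\sqrt{\delta E}\big)\le S^qw_{j+q}\le C\delta ,
$$
so $\|S^qw_{j+q}\|_\infty\le C\delta$. Step 2 of Theorem 3 and (9) give $\|w_j-S^qw_{j+q}\|_\infty\le q\delta$. By Lemma 5, $\mathcal E_{\rm pin}(\delta)\le(q+C)\delta$. Since $\alpha<\lambda$ is arbitrary, both upper bounds follow.

*Lower bounds.* Fix a small $\kappa>0$. We first find $x_*\in K$ and $c>0$ with
$$
|\Phi_s(x_*)|\ge ce^{-(\lambda+2\kappa)s}\qquad(s\ge0). \tag{16}
$$
Write $x=x_1+x_2$, where $x_1$ is the component in the generalized eigenspace for the eigenvalues of real part $-\lambda$, and $x_2$ belongs to the remaining eigenvalues. In suitable inner products,
$$
\langle Ax_1,x_1\rangle\ge-(\lambda+\kappa)|x_1|^2,\qquad\langle Ax_2,x_2\rangle\le-(\lambda+4\kappa)|x_2|^2 .
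$$
Near the origin, on the cone $|x_2|\le|x_1|$, both components of $f^\star(x)-Ax$ have norm at most $\kappa|x_1|$. Thus $\frac d{dt}|x_1|\ge-(\lambda+2\kappa)|x_1|$ in the cone, while $\frac d{dt}|x_2|\le-(\lambda+3\kappa)|x_2|$ on its boundary. A sufficiently small $x_*\neq0$ in the cone stays near the origin by stability, and hence stays in the cone. This proves (16).

Now let $\chi:\mathbb R^n\to[0,1]$ be smooth, with $\chi(0)=0$ and $\chi(x)=1$ for $|x|\ge1$. Put $\varrho=\sqrt\delta\log(1/\delta)$ and
$$
y(x,t)=\int_0^{T-t}\chi(\Phi_s(x)/\varrho)\,ds .
$$
This function is $C^1$ near $\Omega$. It vanishes for $x=0$ and for $t=T$, and it satisfies $\nabla_ty+\nabla_xy^{\mathrm T}f^\star=-\chi(x/\varrho)$. Since $\|D\Phi_s\|\le Ce^{-\alpha s}$ on $\Omega$, we have $|\nabla_xy|\le C/\varrho$ there, uniformly in $T$.

For $\sigma\in\{0,\frac12\}$, set
$$
v=V^\star+\beta\big(y-\sigma(T-t)\big),\qquad\beta=\frac{(1-\kappa)\delta}{(1-\sigma)h}.
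$$
By (3), $F_e(v)=\beta(\sigma-\chi(x/\varrho))+O(\beta^2/\varrho^2)$. The left side of (4) is thus at most $(1-\kappa)\delta+o(\delta)$ on every stage, which is below $\delta$ for small $\delta$. For $\sigma=0$ we also have $v(0,t)=0$. Finally, (16) gives, for large $T$,
$$
\beta\big(y(x_*,0)-y(0,0)\big)\ge\frac{\beta}{\lambda+2\kappa}\log\frac c\varrho=\frac{(1-\kappa+o(1))\,\delta}{2(1-\sigma)(\lambda+2\kappa)h}\log\frac1\delta .
$$
Use Remark 1 and let $\kappa\to0$. The choice $\sigma=\frac12$ gives the bound for $\mathcal E$, and $\sigma=0$ gives the bound for $\mathcal E_{\rm pin}$. ∎

### 5.3 Effect of Controllability

Of the three examples in [1], only the pendulum has a controllable linearization. Without controllability, the slope of the networks matters, though only through its logarithm.

**Theorem 6.** *(i) Let Assumption 1 hold, and let $\alpha\in(0,\lambda)$. There are $\bar\delta>0$, $\bar N$ and $C$ with the following property. Consider a run with all tolerances equal to $\delta$, in which $\hat V_0,\dots,\hat V_{N-1}$ are $\Lambda$-Lipschitz on $\Omega$, with $\Lambda\ge1$. Suppose that an integer $q\ge1$ satisfies*
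$$
\Lambda e^{-\alpha qh}\le\delta,\qquad q\delta\le\bar\delta,\qquad N\ge\bar N+q .
$$
*Then the closed loop from $K$ stays in $\Omega^\circ$, and $\operatorname{osc}_K(\hat V_0-V^\star)\le(2q+C)\delta$.*

*(ii) Take any uncontrollable LQ problem with $\phi=V^\star$. For all $N$ and $\delta>0$, the supremum of $\max_K|\hat V_0-V^\star|$ over pinned runs is at least $N\delta$.*

*Proof.* (i) Choose $\eta\in(0,c_0/4]$ with $6\eta\le\min\{r^2,r_K^2\}$. Take $N_0$ from Lemma 4, and put $\bar N=N_0+j$. For small $\bar\delta$ we have $(N_0+q+j)\delta\le\eta$. Lemma 4 then gives $\operatorname{osc}w_l\le4\eta$ for $N-N_0-q<l\le N-N_0$.

Let $k\le N-N_0-q$, and suppose that this bound holds for $k<l\le k+q$. Lemma 2 and (9) give $\|w_k-S^qw_{k+q}\|_\infty\le q\delta$. Hence
$$
\operatorname{osc}w_k\le2q\delta+2\rho\,\theta^q\operatorname{Lip}w_{k+q}\le(2q+C)\delta .
$$
The right side is at most $4\eta$ for small $\bar\delta$, so the induction continues down to $k=j$. Lemma 5 gives the estimate on $K$. Lemmas 5, 2 and 4 confine the closed loop as before.

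(ii) By the Hautus test, $A^{\mathrm T}$ has an eigenvector $\zeta$ with $\zeta^{\mathrm T}B=0$. Take $\chi$ as in the proof of Theorem 5, now defined on $\mathbb C$. For $0<\beta<\delta/h$ and $\varrho>0$, put
$$
w(x,t)=\beta\int_0^{T-t}\chi\big(\zeta^{\mathrm T}e^{As}x/\varrho\big)\,ds .
$$
Then $B^{\mathrm T}\nabla_xw=0$, so (3) gives $F_e(V^\star+w)=-\beta\chi(\zeta^{\mathrm T}x/\varrho)$. Hence $V^\star+w$ is a pinned run for every $\varrho$. If $\zeta^{\mathrm T}x\ne0$, then $w(x,0)\to\beta T$ as $\varrho\to0$. Let $\beta\to\delta/h$. ∎

**Remark 3.** The tolerances in (4) are uniform in $x$, whereas training minimizes a sampled mean-square error. Passing from the latter to the former requires additional regularity and sampling estimates, as in [5]. A small mean-square residual alone does not suffice [13].

The conversion should also be made stage by stage. Take $\dot x=u$, $Q=x^2$, $R=1$ and $\phi=0$, so that $V^\star=x^2$. Let $v=\pi(T-t)x^2$, where $\pi$ is smooth, $\pi(0)=0$, and $\pi=-1$ on $[1,\infty)$. The terminal and origin residuals of $v$ vanish, and its derivatives are bounded on $\Omega$ independently of $T$. Its flow residual vanishes for $t\le T-1$, so the mean square over $\Omega\times[0,T]$ is $O(1/T)$. Yet the output is the spurious solution $-x^2$, whose steady-state residual is zero. Averaging over one long horizon can thus hide a single bad stage.

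## 6. Conclusion

The finite-horizon HJB equation need not have a unique solution on a training set without boundary data. A continuation argument nevertheless certifies the learned value and closed loop wherever the exit margin exceeds twice the total uniform error. Under Assumption 1 and a controllable linearization, a certificate survives arbitrarily many horizon extensions. The stages then contribute according to (11), and the error floor for equal tolerances has an explicit, sharp leading constant.

We do not determine the largest admissible stage tolerance $\bar\delta$. It also remains open whether the lower bound (14) holds for arbitrary tolerances in every nonlinear problem satisfying Assumption 1.
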